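# Beyond the Logarithmic Barrier: Minimizing Expected Rank under Independent User Mistakes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A questioner asks a user yes-or-no questions about the tags of a hidden target and then ranks $n$ items. Each answer, including the answer to a repeated question, is independently wrong with a fixed probability $p\in(0,1/2)$. We study how closely an efficient questioner can match the smallest expected rank attainable with $t\ge\ln n$ questions. For every tag matrix, every prior and every fixed $\varepsilon>0$, a randomized polynomial-time questioner comes within a factor $1+\varepsilon$ of that rank using $O(t\log\log\log n)$ questions. It uses $O(t)$ questions when $t\ge(\ln n)^{1+\delta}$ for a fixed $\delta>0$. Under the randomized Exponential Time Hypothesis, the factor $\log\log\log n$ is optimal up to a constant. For a user who never errs, a factor $\Omega(\log n)$ is NP-hard to avoid.**

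## I. Introduction

Yang and Tang [24] proposed to discover what a user wants by asking whether the target has various tags. Their system discounts the items that disagree with each answer and displays a ranked list. They allow the user to make mistakes, and they measure progress by the expected rank of the target. Their central question is how to choose the best sequence of questions. Three obstacles stand in the way of an answer.

**Comparison with the optimum.** One rank bound in [24] depends on the slowest weight decline that could ever occur. The other is stated for random matrices. Neither says how far a questioner is from the best one for the given matrix.

**The logarithmic barrier.** Choosing questions contains set cover. Approximation ratios for general question families are therefore typically logarithmic in $n$, or worse, with or without noise.

**Unequal items.** Some targets can be brought to the top quickly, while others have many near-duplicates. A rare group of difficult targets may dominate the expected rank, and this group is not known in advance.

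We overcome these obstacles for independent mistakes of fixed probability $p\in(0,1/2)$ and budgets $t\ge\ln n$. This range contains every budget that could single out each of $n$ items. We make three contributions.

First, we give a randomized polynomial-time questioner for arbitrary matrices and priors. It comes within a factor $1+\varepsilon$ of the optimal expected rank using $O(\log\log\log n)$ times as many questions, for fixed $\varepsilon$. The overhead is constant once $t\ge(\ln n)^{1+\delta}$.

Second, we show that the triple logarithm is necessary under the randomized Exponential Time Hypothesis (ETH). This holds even for the uniform prior, and even if a far worse rank is accepted.

Third, we characterize the optimal expected rank by a convex program, up to the same overhead in questions and a constant factor in rank.

Without mistakes the problem is NP-hard to approximate within a logarithmic factor. So although mistakes slow down every questioner, they almost close the gap between efficient and optimal ones.

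Section II discusses earlier work, and Section III defines the problem. Section IV describes the questioner, Section V states the results, and Section VI concludes. The Appendix contains the proofs.

## II. Related Work

**Decision Trees.** For noiseless identification, greedy methods give an $O(\log n)$ approximation [17], [11], and this order is optimal for general priors [8]. For the uniform prior the greedy ratio is $O(\log n/\log\mathrm{OPT})$ [18].

**Noisy Questions.** Nowak [21] analyzes multiplicative weights under geometric conditions on the questions. General competitive guarantees with logarithmic losses appear in [14], [9]. For identification with error $\delta$ and constant noise, Gan, Jia and Li [13] obtain the ratio $O(\log n\log(n/\delta))$. Price and Zhou [22] obtain logarithmic overhead for agnostic active learning and show that it is NP-hard to avoid. These objectives differ from expected rank, and we claim no improved ratio for them.

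**Expected Rank.** In information theory this quantity is called guesswork [20], [3]. Its reduction by a noisy question is studied in [6], [2], where every subset of items may be asked about. Bellala, Bhavnani and Scott [5] use expected rank to select questions under persistent noise. We know of no earlier sublogarithmic approximation for expected rank on arbitrary tag matrices.

**Techniques We Borrow.** Randomized designs and change of measure go back to Chernoff [10], and our probes are Wald's sequential tests [23]. Reference rows that need not belong to any item come from the extended teaching dimension [15]. Our plans are a graded form of its fractional version, studied by Arunachalam, Gilani and Mande [4]. The extra information in a rare answer is also exploited in [15], [18], [4]. Our calibration follows the round-or-cut method [7]. The hardness proof adapts Lin's gap gadget [19] and uses keyed shortcuts in the spirit of cheat sheets [1], [4].

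## III. Problem

*Definition 1:* **Instance.** An instance is a tag matrix $X\in\{0,1\}^{n\times m}$, with $n\ge3$, and a positive prior $\pi$ on the items. Item $i$ has tag $q$ if $x_{iq}=1$. Constant columns are deleted.

*Definition 2:* **User.** A user with row $f\in\{0,1\}^m$ answers tag $q$ with $f_q$, flipped with probability $p$. Tags may be repeated, and all flips are independent. We write $P_f$ and $\mathbb E_f$ for this user, and $P_i$ and $\mathbb E_i$ when $f$ is the row of item $i$.

*Definition 3:* **Optimal Expected Rank.** A $t$-questioner adaptively asks at most $t$ questions and then ranks the items from $1$ to $n$. Let $L$ be the rank of the target. For a vector $u\ge0$, put
$$R_t(u)=\min_{t\text{-questioners}}\ \sum_i u_i\,\mathbb E_i[L].$$

As a minimum of linear functions, $R_t$ is concave and superadditive, and a deterministic questioner attains it. Sorting by decreasing $u_i$ attains $R_0(u)$.

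**Problem:** Given $X$, $\pi$ and $t$, reach expected rank $(1+\varepsilon)R_t(\pi)$ with as few questions as possible.

Except in Proposition 1, $p\in(0,1/2)$ is a fixed rational, and hidden constants may depend on it. We write
$$\gamma=\frac p{1-p},\qquad \zeta=2\sqrt{p(1-p)},\qquad \tau=\max\{8,\lceil\ln(1/\gamma)\rceil\}\cdot t.$$
For $t\ge\ln n$, define
$$\Gamma=1+\ln\Big(1+\frac{\ln\ln n}{1+\ln(t/\ln n)}\Big)=1+\ln\frac{\ln(et)}{\ln(et/\ln n)}.$$

## IV. Approach

### A. Framework

As in [24], we keep a weight $\mu_i$ for each item and multiply it by $\gamma$ whenever the item disagrees with an answer. We normalize the weights to sum to one. Thus $\mu$ is the posterior that corresponds to the initial weights, which need not be $\pi$.

The *majority row* $f$ of $\mu$ gives each tag its heavier value, with ties broken in a fixed way. The *minority* of tag $q$ is $D_q=\{i:x_{iq}\ne f_q\}$. Its weight is $\beta_q=\mu(D_q)\in(0,1/2]$.

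To *probe* $q$, ask it repeatedly and let $z$ be the number of minority answers minus the number of majority answers. Stop when $z=-1$ or $z=\lceil\ln\beta_q/\ln\gamma\rceil$. The minority and its weight are those at the start of the probe.

### B. Plans

A vector $b\ge0$ represents the goal of giving target $i$ a rank of about $e^{b_i}$. For a row $f$ and a distribution $\lambda$ on tags, put
$$a_i=\tau\Pr_{q\sim\lambda}[x_{iq}\ne f_q].$$
We call $\lambda$ a *plan* for $(b,f)$ if
$$\sum_{i\in S}(b_i+a_i)\ \ge\ \lfloor\ln |S|!\rfloor\qquad\text{for every set }S\text{ of items.}\tag{1}$$

A plan is a fractional lookahead over the whole budget. The constraints are linear in $(b,\lambda)$, and a violated one can be found by sorting. Hence a plan can be found, or ruled out, in polynomial time. The cost of a goal is
$$Z(b)=\sum_i(\pi_i+n^{-2})\,e^{b_i}.$$

### C. Planned Search

Let $T$ be the least odd integer at least $C_2\tau\Gamma$. The constants $C_1,C_2,C_3\ge1$ depend only on $p$ and are fixed in the Appendix.

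> **Algorithm 1: Search$(b)$.**
> Set $\mu_i=(\pi_i+n^{-2})e^{b_i}/Z(b)$. Perform $T$ rounds as follows, but cut the run off rather than exceed $C_1T$ questions.
> 1. Let $f$ be the majority row. Find a plan $\lambda$ for $(b+\mathbf 1,f)$. If there is none, *abort* and report $f$.
> 2. With probability $1/2$, probe a tag with the largest $\beta_q$. Otherwise probe a tag drawn from $\lambda$.

### D. The Full Questioner

> **Algorithm 2.** Let $\eta=\varepsilon/2000$ and $F=\emptyset$.
> 1. *Calibrate.* Minimize $Z$ over the nonnegative vectors that have a plan for each $f\in F$. Let $b\ge0$ be within Euclidean distance $1/2$ of the minimizer. Simulate Search$(b)$ on $16n^4$ independent targets drawn from $\pi$. If some run aborts, add its row to $F$ and repeat this step.
> 2. *Search.* Run Search$(b)$ with the real user. However it ends, let $u$ be the posterior under $\pi$, and let $r$ rank the items by decreasing $u_i$.
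> 3. *Refine.* Reset $\mu_i\propto u_ir_i$ and let $\theta=1/\ln\tau$. Maintain $w_i=\mu_i^{1-\theta}r_i^{-\theta}$, with $r$ fixed. While $\|w\|_1>\eta^2$ and some tag has $w(D_q)>\eta^2/t$, probe such a tag. Cut off rather than exceed $C_3\tau/\eta^3$ questions.
> 4. Rank the items by their posterior under $\pi$.

## V. Theoretical Analysis

We begin with the degenerate case of a user who never errs. We then bound the rank of the target for $p>0$ and show that the bound is tight.

**The Case $p=0$.** Here the usual set-cover obstruction applies.

*Proposition 1:* Let $p=0$ and let $\pi$ be uniform. For some $c>0$ it is NP-hard to distinguish $R_t(\pi)=1$ from $R_{\lfloor ct\ln n\rfloor}(\pi)\ge n^{1/3}/2$, even when $t\ge n^{1/6}$.

**Expected Rank when $p>0$.**

*Theorem 1:* Fix $p\in(0,1/2)$. For every instance, every $t\ge\ln n$ and every $\varepsilon\in(0,1)$, there is a randomized questioner (Algorithm 2, with $t$ raised to a constant if it is smaller) that always asks at most $O(t(\Gamma+\varepsilon^{-3}))$ questions and satisfies
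$$\mathbb E[L]\le(1+\varepsilon)R_t(\pi).$$
It runs in time polynomial in the input size, $t$ and $1/\varepsilon$.

We always have $\Gamma\le1+\ln(1+\ln\ln n)$. If $t\ge(\ln n)^{1+\delta}$, then $\Gamma\le1+\ln(1+1/\delta)$.

Informally, suppose that the target's weight is a factor $e^\Delta$ too small. Unless the plan already ranks the target well, it puts the target in the minority at rate about $\Delta/t$. Either each such event gains about $\ln(et/\Delta)$ in log-weight, or the greedy probes make equally fast progress. The total time is then about
$$t\int_1^{\ln n}\frac{d\Delta}{\Delta\ln(et/\Delta)}=t(\Gamma-1).$$

*Corollary 1:* Let $Z_t^*$ be the minimum of $\sum_i\pi_ie^{b_i}$ over the vectors $b\in[0,\ln n]^n$ that have a plan for every row $f\in\{0,1\}^m$. For $t\ge\ln n$,
$$Z_t^*\le R_t(\pi)\qquad\text{and}\qquad R_{O(t\Gamma)}(\pi)\le400\,Z_t^*.$$

**Optimality of the Overhead.** Randomized ETH [16] asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{\delta\nu})$.

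*Theorem 2:* Assume randomized ETH and fix $p\in(0,1/2)$. There is $c>0$ such that no bounded-error polynomial-time algorithm, given $X$ and $t\ge\ln n$ with $\pi$ uniform, distinguishes
$$R_t(\pi)\le1.01\qquad\text{from}\qquad R_{\lfloor ct\ln\ln\ln n\rfloor}(\pi)\ge2^{(\ln n)^{0.99}}.$$

The expected rank of an efficient questioner can be estimated by simulation. So under randomized ETH, the best overhead achievable in polynomial time over all $t\ge\ln n$ is $\Theta(\log\log\log n)$.

## VI. Conclusion and Future Work

For fixed independent noise and $t\ge\ln n$, we have determined the price of efficiency in minimizing expected rank, up to a constant and assuming randomized ETH. The constants are large, and we have not tested the method experimentally.

Three questions remain open. We do not know the best overhead for $t<\ln n$. We do not know whether the factor $1+\varepsilon$ can be removed. Finally, our proofs need fresh noise on repeated questions, so they do not cover a user who repeats the same mistake.

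## VII. Appendix

Symbols introduced in a subsection are local to it.

### A. Theorem 1 and Corollary 1

Since $\Gamma\le1+\ln\ln(et)$, we have $T\le\tau^2$ once $t$ exceeds a constant depending on $p$. Raising $t$ to that constant does not increase $R_t$, $Z_t^*$ or $\Gamma$, so we assume $T\le\tau^2$. We also use $\tau\ge8\ln n$ and $\sum_{k\le n}1/k\le\tau$.

Call a positive vector $g$ a *rank bound* if $|\{i:g_i\le y\}|\le y$ for all $y>0$. Sorting by increasing $g$ then gives item $i$ a rank of at most $g_i$. Every ranking is a rank bound, and so is $(1/\mu_i)_i$ for a probability vector $\mu$.

**Lemma 1 (merging).** Let $g^1,\dots,g^k$ be rank bounds, and let $\eta_1,\dots,\eta_k>0$ sum to one. Then $\min_s g^s/\eta_s$ is a rank bound. For odd $k$, so is $2\operatorname{med}_s g^s$. Both operations are coordinatewise.

*Proof:* The first vector has at most $\sum_s\eta_sy=y$ entries that are at most $y$. For the second, each item with median at most $y/2$ lies in more than $k/2$ of the sets $\{i:g^s_i\le y/2\}$. These sets have total size at most $ky/2$. ∎

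**Lemma 2 (probes).** There is $c=c(p)>0$ with the following property. Let a probe of a tag with minority $D$ of weight $\beta$ change $\mu$ to $\mu'$, using $\ell$ questions. For $0<\theta\le1/2$:

(a) $\mathbb E_i(\mu_i/\mu_i')^\theta\le1-c\theta\beta$ for every $i$;

(b) $\mathbb E_i(\mu_i/\mu_i')^\theta\le1-c\min\{1,\theta\ln(1/\beta)\}$ for $i\in D$;

(c) $\mathbb E\,\zeta^{-\ell}\le2\gamma^{-3/2}$ when the target is drawn from $\mu$.

*Proof:* Let $k$ be the upper stopping level, so that $\gamma\beta<\gamma^k\le\beta$. Let $P^0$ and $P^1$ be the laws of the answer sequence for a majority and a minority target. Put $\bar P=(1-\beta)P^0+\beta P^1$. On each complete sequence, $P^1=\gamma^{-z}P^0$. Hence $P^1(z=-1)\le\gamma$, and
$$P^1(z=k)\ge1-\gamma,\qquad P^0(z=k)\ge\gamma(1-\gamma)\beta.$$

The ratio $\rho=\mu_i/\mu_i'=\bar P/P_i$ has mean one under $P_i$. Therefore $1-\mathbb E_i\rho^\theta=\mathbb E_iJ(\rho)$, where
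$$J(\rho)=1-\theta+\theta\rho-\rho^\theta\ge0.$$
We keep only the contribution of the event $z=k$.

If $i\notin D$, then on this event $\rho=1-\beta+\beta\gamma^{-k}\ge3/2$. So
$$J(\rho)=\theta\int_1^\rho(1-x^{\theta-1})\,dx\ge\theta\int_1^{3/2}(1-x^{-1/2})\,dx,$$
which proves (a) for such $i$.

If $i\in D$, then on this event $\rho=\beta+(1-\beta)\gamma^k\le\beta(2-\beta)\le\beta^{2/5}$. Thus $y=\ln(1/\rho)\ge\frac25\ln(1/\beta)>\frac14$, and
$$J(\rho)=\theta\int_0^y(e^{-\theta x}-e^{-x})\,dx.$$
On $[1/8,\min(y,1/\theta)]$ the integrand is at least $e^{-1}(1-e^{-1/16})$. This interval has length at least $\min(y,1/\theta)/2$, which proves (b). Since $\min\{1,\theta\ln(1/\beta)\}\ge\theta\beta$, it also completes (a).

For (c), let $z_s$ be the value of $z$ after $s$ answers. Under $P^0$ the process $\zeta^{-s}\gamma^{-z_s/2}$ is a positive martingale. Since $z\ge-1$, optional stopping bounds the $P^0$-expectation of $\zeta^{-\ell}$ by $\gamma^{-1/2}$. Finally, $\bar P\le(1+1/\gamma)P^0$. ∎

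**Lemma 3 (plans exist).** For any $t$-questioner, the vector $b_i^*=\ln\mathbb E_i[L]$ has a plan for every row $f$.

*Proof:* Pad the questioner to exactly $t$ questions, and let $r$ be its output. Let $t\lambda(q)$ be the expected number of times it asks $q$ under $P_f$. The chain rule gives
$$\mathrm{KL}(P_f\|P_i)=(1-2p)\ln(1/\gamma)\;t\Pr_{q\sim\lambda}[x_{iq}\ne f_q]\le a_i.$$
Because $p>0$, the two laws have the same support. By Jensen's inequality,
$$b_i^*=\ln\mathbb E_f[r_i\,P_i/P_f]\ge\mathbb E_f\ln r_i-a_i.$$
Now sum over $i\in S$ and use $\prod_{i\in S}r_i\ge|S|!$. ∎

**Lemma 4 (search).** Let $b\ge0$ and $Z(b)\le4n$. Then Search$(b)$ can be followed by a ranking for which $\mathbb E[L\cdot\mathbf 1_{\text{no abort}}]\le200Z(b)$ under the prior $\pi$.

*Proof:* Put $v_i=e^{b_i}\ge1$. Let $\mu^s$ be the weights at the start of round $s=0,\dots,T-1$. We have $\pi_i\le Z(b)\mu_i^0/v_i$. So it suffices to prove
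$$\mathbb E\big[(L/v_I)\,\mathbf 1_{\text{no abort}}\big]\le200\qquad\text{for a target }I\sim\mu^0.\tag{2}$$
For this target, the conditional law of $I$ at the start of round $s$ is $\mu^s$.

*Step 1: The cutoff.* Choose $C_1$ with $2\gamma^{-3/2}\zeta^{C_1}\le1/e$. By Lemma 2(c) and Markov's inequality, a cutoff has probability at most $e^{-T}\le1/n$. It therefore contributes at most $1$ to (2). From now on we analyze the process without the cutoff, stopped if it aborts.

*Step 2: The ranking.* Let $a^s$ be the vector $a$ of the plan in round $s$. Let $r^s$ rank the items by increasing $b_i+a_i^s$. Apply (1) for $b+\mathbf 1$ to the first $k$ items, and use $\lfloor\ln k!\rfloor\ge k\ln k-k$. This gives
$$r_i^s\le e^2v_ie^{a_i^s}.\tag{3}$$
By Lemma 1,
$$g_i=\min\Big\{8\operatorname{med}_s\min(r_i^s,1/\mu_i^s),\ \ 2T\min_sr_i^s\Big\}$$
is a rank bound. We sort by it.

*Step 3: Exceptional rounds.* Put $\Delta_i^s=\ln(1/(v_i\mu_i^s))$ and $\Lambda=18\ln\tau$. Call round $s$ *exceptional* for $i$ if $\Delta_i^s\ge\Lambda$ and $a_i^s<\Delta_i^s/3$. For such $i$, (3) gives
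$$\mu_i^s\,\frac{r_i^s}{v_i}=\frac{e^{-\Delta_i^s}}{r_i^s}\Big(\frac{r_i^s}{v_i}\Big)^2\le\frac{e^4e^{-\Lambda/3}}{r_i^s}=\frac{e^4\tau^{-6}}{r_i^s}.$$
The sum over these items is at most $e^4\tau^{-5}$. Now use $g_I\le2Tr_I^s$ and sum over $s$. The runs with an exceptional round for $I$ contribute at most $2T^2e^4\tau^{-5}\le14$ to (2).

*Step 4: Active rounds.* Fix a target $i$, omit its subscript, and fix $K\ge1$. Call round $s$ *active* if it is not exceptional and $\min(\Delta^s,a^s)\ge K$. We claim that
$$P_i(\text{more than }T/2\text{ rounds are active})\le e^{-2K}.\tag{4}$$
Since $a^s\le\tau$, we may assume $K\le\tau$.

Let $\psi(x)=x\ln(e\tau/x)$ for $0<x\le\tau$, and $\psi(x)=\tau$ for $x>\tau$. This function is nondecreasing and concave, and $\psi(x/3)\ge\psi(x)/3$. Minimizing over $\alpha$ shows that
$$\tau\alpha+a\ln(1/\alpha)\ge\psi(a)\qquad(0<a\le\tau,\ \alpha>0).\tag{5}$$
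Define
$$\theta(x)=\begin{cases}K/(2\psi(K)),&x<\max(K,\Lambda),\\ K/(2\psi(x)),&x\ge\max(K,\Lambda),\end{cases}\qquad \phi(x)=\int_K^x\theta(y)\,dy.$$
The function $\theta$ is nonincreasing with values in $(0,1/2]$, so $\phi$ is concave. Writing $\theta=\theta(\Delta^s)$, we get
$$e^{\phi(\Delta^{s+1})-\phi(\Delta^s)}\le(\mu^s/\mu^{s+1})^\theta.$$

Let $\alpha=\max_q\beta_q$ in round $s$. A tag drawn from the plan has $\beta_q\le\alpha$, and it has the target in its minority with probability $a^s/\tau$. By Lemma 2(a) and (b), conditionally on the past,
$$\mathbb E_i(\mu^s/\mu^{s+1})^\theta\le1-\frac c{2\tau}\Big[\tau\theta\alpha+a^s\min\{1,\theta\ln(1/\alpha)\}\Big].$$

The bracket is always nonnegative. In an active round, (5) shows that it is at least $\min\{a^s,\theta\psi(a^s)\}$. This minimum is at least $K/6$, because $a^s\ge K$, and also $a^s\ge\Delta^s/3$ whenever $\Delta^s\ge\Lambda$.

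Let $N_s$ count the active rounds before round $s$. We have shown that
$$\exp\Big(\phi(\Delta^s)+\frac{cKN_s}{12\tau}\Big)$$
is a supermartingale. Initially $\Delta^0\le\ln(4n^3)\le5\ln n\le\tau$. Using $\psi(K)\ge\psi(1)=\ln(e\tau)$, we obtain
$$\phi(\Delta^0)\le\frac{K\Lambda}{2\ln(e\tau)}+\frac K2\int_1^{5\ln n}\frac{dx}{\psi(x)}\le9K+\frac K2\ln\frac{\ln(e\tau)}{\ln(e\tau/(5\ln n))}=O(K\Gamma).$$

Suppose more than $T/2$ rounds are active. At the start of the last one, $\phi(\Delta^s)\ge0$ and $N_s\ge T/2-1$. By the maximal inequality for nonnegative supermartingales, this has probability at most
$$\exp\Big(O(K\Gamma)-\frac{cK(T/2-1)}{12\tau}\Big).$$
A sufficiently large $C_2$ gives (4).

*Step 5: Summation.* Consider a completed run with no exceptional round for $I$. Let $Y=\operatorname{med}_s\min(\Delta_I^s,a_I^s)$. By (3), $g_I/v_I\le8e^2e^Y$. If $Y\ge K$, then more than $T/2$ rounds are active. So these runs contribute at most
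$$8e^2\Big(e+\int_1^\infty e^Ke^{-2K}\,dK\Big)\le183.$$
The three contributions total at most $198$, which proves (2). ∎

**Lemma 5 (calibration).** Step 1 of Algorithm 2 makes at most $16n^3$ passes and returns $b$ with $Z(b)\le4R_t(\pi)$. The overall probability that Step 2 aborts is at most $1/n$.

*Proof:* Take $b^*$ from Lemma 3 for an optimal questioner. It is feasible in every pass, and $Z(b^*)\le R_t(\pi)+1$. So the exact minimizer $\bar b$ satisfies $1\le Z(\bar b)\le2R_t(\pi)\le2n$. Hence $Z(b)\le\sqrt e\,Z(\bar b)\le4R_t(\pi)$.

Suppose a pass adds $f$, and let $\bar b'$ be the next minimizer. Increasing a goal preserves its plans, and $(b+\mathbf 1,f)$ has no plan. So $\bar b_i'>b_i+1\ge\bar b_i+1/2$ for some $i$.

The function $Z$ is $n^{-2}$-strongly convex on the nonnegative orthant. Also, $\bar b$ minimizes it over a convex set containing $\bar b'$. Therefore $Z(\bar b')\ge Z(\bar b)+1/(8n^2)$, which bounds the number of passes.

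Finally, suppose the vector of some pass has abort probability $x$. The probability that it is accepted and then aborts with the real user is $x(1-x)^{16n^4}\le1/(16n^4)$. Sum this over the passes. ∎

**Lemma 6 (refinement).** Starting from the posterior $u$, Steps 3 and 4 give expected rank at most
$$\frac{R_t(u)}{1-2\eta}+2\eta R_0(u).$$

*Proof:* Here $\theta=1/\ln\tau\le1/2$. Hölder's inequality gives $\|w\|_1\le(\sum_i1/r_i)^\theta\le e$.

First let the target be drawn from the reset weights. After a probe, the expected value of $\|w\|_1$ is $\sum_iw_i\,\mathbb E_i(\mu_i/\mu_i')^\theta$. There are two cases.

- If $\beta_q\le\tau^{-1/2}$, Lemma 2(b) gives an expected decrease of at least $c\,w(D_q)/2\ge c\eta^2/\tau$.
- Otherwise, Lemma 2(a) gives an expected decrease of at least $c\theta\beta_q\|w\|_1\ge c\eta^2/\tau$, since $\ln\tau\le\sqrt\tau$.

So without the cutoff, the expected number of probes is at most $e\tau/(c\eta^2)$. By Lemma 2(c), each has conditional expected length $O(1)$. For large $C_3$, the cutoff therefore has probability at most $\eta$.

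For a terminal history $\omega$, put $u_i^\omega=u_iP_i(\omega)$. Then $\sum_\omega u^\omega=u$, and the expected rank that we must bound is $\sum_\omega R_0(u^\omega)$. Under the reset weights, $\omega$ has probability $\langle u^\omega,r\rangle/R_0(u)$. Since $R_0(u^\omega)\le\langle u^\omega,r\rangle$, the cut-off histories contribute at most $\eta R_0(u)$.

Now take any other terminal history, with weights $\mu$ and majority row $f$. Run an optimal $t$-questioner for $u^\omega$ against the user with row $f$. Let $r'$ be its output, and let $U$ be the set of items that agree with $f$ on every tag it asks.

Each transcript with $i\in U$ has the same probability under $P_i$ as under $P_f$. Hence
$$\mathbb E_f\sum_{i\in U}u_i^\omega r_i'\le R_t(u^\omega).$$
The complement of $U$ is a union of at most $t$ minorities. By the stopping rule, its $w$-weight is at most $\eta^2$. Moreover,
$$u_i^\omega\min(r_i,1/\mu_i)=\langle u^\omega,r\rangle\,\mu_i\min\{1,1/(r_i\mu_i)\}\le\langle u^\omega,r\rangle\,w_i.$$
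Merge $r'$, $r$ and $1/\mu$ by Lemma 1, with shares $1-2\eta$, $\eta$ and $\eta$. Taking $\mathbb E_f$ gives
$$R_0(u^\omega)\le\frac{R_t(u^\omega)}{1-2\eta}+\eta\langle u^\omega,r\rangle.$$
Sum over $\omega$ and use the superadditivity of $R_t$. ∎

*Proof of Theorem 1:* Sorting by the posterior is at least as good as any other ranking. So Lemmas 4 and 5 give $\mathbb E R_0(u)\le800R_t(\pi)+1\le801R_t(\pi)$. Since $\mathbb Eu=\pi$, concavity gives $\mathbb ER_t(u)\le R_t(\pi)$. By Lemma 6,
$$\mathbb E[L]\le(1+4\eta+1602\eta)R_t(\pi)\le(1+\varepsilon)R_t(\pi).$$
At most $C_1T+C_3\tau/\eta^3$ questions are asked.

Each calibration program has polynomially many variables and a separation oracle. Its minimizer lies in $[0,\ln(2n^3)]^n$. By strong convexity, the ellipsoid method finds $b$ to the required accuracy in polynomial time. Irrational weights need only be computed to polynomially many bits, and the slack above absorbs the error. ∎

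*Proof of Corollary 1:* Lemma 3 gives the first inequality. A minimizer $b$ for $Z_t^*$ has $Z(b)\le Z_t^*+1\le2Z_t^*\le2n$, and Search$(b)$ never aborts. Lemma 4 gives the second inequality. ∎

### B. Theorem 2

Fix an integer $k$, and take a 3-CNF formula on $\nu$ variables, where $k$ divides $\nu$. All asymptotics are as $\nu\to\infty$ with $k$ fixed. Put
$$h=\lfloor(\log_2\nu)^{1/3}\rfloor,\qquad G=h^2.$$
We construct an instance in randomized time $2^{O(\nu/k)}$, with an absolute constant in the exponent. The constant $c$ will not depend on $k$. A polynomial-time distinguisher then contradicts randomized ETH when $k$ is large.

**A set system with a small universe.** This step adapts [19]. Split the variables into $k$ equal blocks. There is a *set* $A=(a,z)$ for each block $a$ and each assignment $z\in\{0,1\}^{\nu/k}$ to it. So there are $N=k2^{\nu/k}$ sets.

An *element* is a pair $(\phi,\sigma)$. Here $\phi$ is a list of $G$ positions in $\{1,\dots,\nu/k\}$, and $\sigma$ maps $(\{0,1\}^G)^k$ to the clauses. The set $(a,z)$ *covers* $(\phi,\sigma)$ if, for some $y\in(\{0,1\}^G)^k$ with $y_a=z|_\phi$, the assignment $z$ to block $a$ makes a literal of $\sigma(y)$ true. The universe $U$ satisfies
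$$\log_2|U|=O\big((G+2^{Gk})\log\nu\big)=\nu^{o(1)}.$$

If $(z_1,\dots,z_k)$ satisfies the formula, then the $k$ sets $(a,z_a)$ cover $U$: take $y=(z_1|_\phi,\dots,z_k|_\phi)$.

If the formula is unsatisfiable, then no family of at most $G$ sets covers $U$. Indeed, any $G$ distinct strings are separated by at most $G-1$ positions, so we can choose $\phi$ to separate the distinct strings of the family. For each $y$, the members with $y_a=z|_\phi$ include at most one per block, so they extend to a full assignment. Let $\sigma(y)$ be a clause that this assignment falsifies. Then $(\phi,\sigma)$ is uncovered.

**Items.** Let $j_0=\lceil\sqrt h\rceil$ and $t_0=2^{j_0}\nu/k$. For $j_0\le j\le h$, put
$$Q_j=2^j,\qquad H_j=t_0/Q_j,\qquad d_j=\lfloor H_j/j\rfloor,\qquad \ell_j=\lceil4d_j/G\rceil.$$
Uniformly in $j$, both $H_j$ and $d_j$ are $\nu^{1-o(1)}$. An item consists of one *component* $(s_j,e_j)\in\mathbb F_{Q_j}^{d_j}\times U$ for each $j$, and all combinations occur. We call $s_j$ the *seed*. Thus $\nu/k-h\le\log_2n\le3\nu/k$.

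**Keys.** For each $j$ and each set $A$, draw an independent uniform $\ell_j\times d_j$ matrix $M_{j,A}$ over $\mathbb F_{Q_j}$. The *key* of $A$ in component $j$ is $M_{j,A}s_j$. With probability $1-o(1)$, the following holds.

> (∗) For every $j$, no subspace of dimension at most $d_j/2$ contains all rows of $M_{j,A}$ for $G$ different sets $A$.

To see this, omit the index $j$. There are at most $Q^{d^2/2}$ subspaces and $N^G$ choices of sets. The at least $4d$ rows of the chosen matrices lie in a given subspace with probability at most $Q^{-2d^2}$. The union bound succeeds because $G\log N=\nu^{1+o(1)}$, while $d^2=\nu^{2-o(1)}$.

**Tags.** There are two kinds.

- A *slow* tag asks whether $\langle u,s_j\rangle=\alpha$. There is one for each $j$, each $u\in\mathbb F_{Q_j}^{d_j}$ and each $\alpha\in\mathbb F_{Q_j}$.
- A *fast* tag $(j,A,\kappa,\chi)$ asks whether all of the following hold: $A$ covers $e_j$, $M_{j,A}s_j=\kappa$, and $\chi(s_j,e_j)=1$. Here $\chi$ ranges over the $\mathbb F_2$-affine functions of a binary encoding of the component, of length at most $2H_j$.

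The tag matrix can be written down in time $2^{O(\nu/k)}$.

**The satisfiable case.** We use the standard Bhattacharyya bound. Suppose each of at most $M$ false candidates differs from the true one on a random tag with probability at least $\delta$. After $y$ independent such tags, maximum likelihood errs with probability at most
$$M\big(1-(1-\zeta)\delta\big)^y\le Me^{-(1-\zeta)\delta y}.\tag{6}$$
This follows from Markov's inequality, because each separating tag multiplies the expected square root of the likelihood ratio by $\zeta$.

Fix a cover by $k$ sets. The questioner treats the components in increasing order of $j$. A round on component $j$ has three parts.

1. Ask $\lceil t_0/h\rceil$ slow tags, with $u$ uniform in the joint row space of the cover's $k$ matrices and $\alpha$ uniform. Estimate the tuple of $k$ keys by maximum likelihood, using all slow answers so far on this component.
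2. For each $A$ in the cover, ask the fast tag with the estimated key and $\chi\equiv1$ a total of $O(H_j)$ times, and take a majority vote.
3. If some vote is positive, ask $O(H_j)$ fast tags with that set and key and with uniform $\chi$. Decode $(s_j,e_j)$ by maximum likelihood and move to the next component.

By (6), we can choose the constants so that each vote errs with probability at most $2^{-6H_j}$. The same bound holds for a decoding that follows a correct positive vote. Since $H_j\le t_0/2^{\sqrt h}$, a round asks at most $2t_0/h$ questions.

Allow $Bh$ rounds in total, for an integer $B=B(p)$ chosen below, and set $t=2Bt_0\ge\ln n$. At the end, rank the items by the length of their initial agreement with the decoded components, longest first.

Fix the target, and sample in advance an infinite sequence of slow tags and flips for each component. Let $Y_j$ be the first round on component $j$ in which the estimate would be correct. These variables are independent.

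A random slow tag separates two different key tuples with probability $(1-1/Q_j)(2/Q_j)\ge1/Q_j$. The number of tuples is at most $Q_j^{k\ell_j}\le e^{5kH_j/h^2}$. So for large $\nu$ and every integer $y\ge1$, (6) gives
$$\Pr(Y_j>y)\le e^{-\xi_jy},\qquad \xi_j=\frac{(1-\zeta)H_j}{2h}.$$
For $j'\le j$ we have $\xi_{j'}\ge\xi_j\to\infty$. Hence $\mathbb Ee^{\xi_j(Y_{j'}-1)/2}\le\sum_{y\ge0}e^{-\xi_jy/2}\le2$. For a large enough $B$, independent of $k$, it follows that
$$\Pr\Big(\sum_{j'\le j}Y_{j'}>Bh\Big)\le2^he^{-(1-\zeta)(B-1)H_j/4}\le2^{-5H_j}.$$

Outside this event, all components up to $j$ are decoded correctly unless one of their votes or decodings errs. There are at most $(k+1)Bh$ votes and decodings. So the total failure probability is at most $2^{-4H_j}$.

If $j$ is the first component that is not correctly decoded, then the target has rank at most $\prod_{j'\ge j}(2^{H_{j'}}|U|)\le2^{3H_j}$. Therefore
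$$R_t(\pi)\le1+\sum_j2^{3H_j}2^{-4H_j}=1+o(1).$$

**The unsatisfiable case.** Assume (∗), and put $T_j=\lfloor Q_jd_j/20\rfloor$. Then
$$\sum_jT_j=(1+o(1))\frac{t_0}{20}\sum_{j=j_0}^h\frac1j=(1+o(1))\frac{t_0}{120}\ln\ln\ln n.$$
For $c=1/(250B)$, this exceeds $ct\ln\ln\ln n$.

A questioner with truthful answers can simulate noise, and its random choices can then be fixed. So it suffices to consider a deterministic questioner with truthful answers that asks fewer than $\sum_jT_j$ questions.

For each vector of seeds $s$, we define a run and a vector of elements $e(s)$. Call the first $T_j$ questions on component $j$ *early*.

- Answer early slow tags truthfully, and answer early fast tags with "no".
- Say that $A$ is *opened* in component $j$ if an early fast tag names $A$ with its correct key.
- Once the $T_j$ early questions have been answered, or the run ends, let $e_j$ be the first element not covered by the opened sets. If there is no such element, use a fixed default.
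- Answer all later questions on component $j$ truthfully.

If no default is used, this is the true run on the item $(s,e(s))$.

Let $s$ be uniform. Fix $j$, condition on the other seeds, and write $Q=Q_j$ and $d=d_j$. Each early question on $j$ proposes a linear system, either $\langle u,s_j\rangle=\alpha$ or $M_{j,A}s_j=\kappa$. Call it a *hit* if the system holds and is not implied by the earlier hits. Let $P\subseteq\{1,\dots,T_j\}$ be the set of positions of the hits, and let $w\ge|P|$ be the rank of their combined system.

A proposed system holds exactly when it is a hit or is implied by earlier hits. The answers on other components depend only on their seeds and the transcript. By induction, $P$ therefore determines the run until the early questions on $j$ are exhausted or the run ends. In particular, $P$ determines the combined system, so it occurs with probability at most $Q^{-w}$. Thus
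$$\mathbb E\,2^w\le\sum_{P\subseteq\{1,\dots,T_j\}}(2/Q)^{|P|}=(1+2/Q)^{T_j}\le e^{d/10}.\tag{7}$$

It follows that $w\le d/4$, except with probability $e^{d/10}2^{-d/4}=e^{-\Omega(d)}$. The rows of the matrix of every opened set lie in the row space of the hits. So when $w\le d/4$, property (∗) shows that fewer than $G$ sets are opened, and no default is used for $j$.

The sum in (7) also shows that at most $(Q/2)^{d/4}e^{d/10}\le Q^{d/4}$ sets $P$ have $|P|\le d/4$. If the run asks fewer than $T_j$ questions on $j$, then $P$ determines the final ranking. Distinct seeds give distinct items. Hence at most $Q^{3d/4}$ of the $Q^d$ values of $s_j$ satisfy all three of the following conditions:

- $w\le d/4$;
- fewer than $T_j$ questions concern component $j$;
- the item $(s,e(s))$ has rank at most $Q^{d/2}$ in this run.

Every run asks fewer than $T_j$ questions on some component $j$. Take a union bound over $j$. With probability $1-o(1)$ over $s$, the run is the true run on $(s,e(s))$, and this item has rank greater than $\min_jQ_j^{d_j/2}\ge2^{H_h/3}$.

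The items $(s,e(s))$ form a fraction at least $|U|^{-h}=2^{-\nu^{o(1)}}$ of all items. So for large $\nu$ the expected rank is at least $2^{H_h/4}\ge2^{(\ln n)^{0.99}}$. ∎

### C. Proposition 1

We use the following form of set-cover hardness [12]. For some $c_0>0$, given an integer $k$ and a system of polynomially many sets on $N$ elements, it is NP-hard to distinguish the case that $k$ sets cover from the case that every cover has more than $c_0k\ln N$ sets.

Take $N$ disjoint copies of the system, and replace each element by $N^4$ items, so that $n=N^6$. For each set $A$, include a tag for membership in $A$. For each bit of the item's index, also include the tag "the item is in $A$ and this bit is 1". Let $t=2kN\ge n^{1/6}$.

In the first case, $kN$ questions find a set containing the target. Another $\lceil\log_2n\rceil\le kN$ questions read its index, for large $N$. So $R_t(\pi)=1$.

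In the second case, take a deterministic questioner with at most $c_0kN\ln N=(c_0/12)\,t\ln n$ questions. Follow the path on which every answer is "no". The sets named on this path leave some element uncovered. All $N^4$ items of that element follow this path and receive the same ranked list. They contribute at least $N^8/(2n)=n^{1/3}/2$ to the expected rank. ∎
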